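\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\EE}{\mathbb E}
\newcommand{\sd}{\mathsf d}
\newcommand{\res}{\mathfrak e}
\newcommand{\tp}{\tilde p}
\newcommand{\av}[1]{\langle #1\rangle_p}

\begin{document}

\title{Metastability in Boltzmann games\\ with slowly evolving knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long leaders need to convince the heterogeneous followers in the Fokker--Planck opinion--knowledge model of Albi, Pareschi and Zanella. We consider interactions without bounded confidence. Knowledge is at its equilibrium, of Pareto index $\alpha$, and is renewed at a rate $\eps\to0$. The time scale turns out to be
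$T_\eps=C_1\,\eps^{1-2/(\alpha+2)^2}\exp(C_2\,\eps^{-1/(\alpha+2)})$,
with explicit constants. If the most knowledgeable followers initially disagree with the target, no strategy reaches it in a time $o(T_\eps)$. The best reply of concentrated, noiseless groups of leaders of equal strength, not all purely populist, approaches it in a time of order $T_\eps$. Under a smallness condition, which always holds for radical leaders and for constant credibility, we obtain the exact limit of this game on the scale $T_\eps$.
\end{abstract}

\section{Introduction}
Kinetic equations are a standard tool for describing opinion formation in large populations \cite{T}, and the steering of such populations by leaders \cite{APZ14,DMPW}. In the Boltzmann games of Albi, Pareschi and Zanella \cite{APZ}, several groups of leaders compete through best--reply strategies. For homogeneous followers and constant kernels, they show that the mean opinion converges exponentially to a weighted average $\bar v$ of the leaders' targets.

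The same paper then gives each follower an evolving level of knowledge. Following \cite{PVZ}, a follower listens mostly to those who know more, and to leaders whose credibility exceeds the follower's own knowledge. Simulations over a short time, with knowledge evolving much more slowly than opinions, show opinions that are stratified by knowledge. It is natural to ask whether the leaders still bring everybody to $\bar v$, and how long this takes.

The closest rigorous results known to us concern agents with fixed traits. P\'erez-Llanos, Pinasco, Saintier and Silva \cite{PPSS} prove exponential convergence to a weighted mean of the opinions of stubborn agents, when the receptiveness of the others is bounded below. Romero Longar, Saintier and Silva \cite{RSS} compute the limit opinions in a hierarchy with finitely many ranks. Slowly varying leadership on a finite network is considered in \cite{AZJF}, and in voter models the most stubborn agents are known to control the consensus time \cite{MGR}. In the model of \cite{APZ} the hierarchy has no top, receptiveness is not bounded below, and nobody keeps a rank forever.

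The present work answers the question for the Fokker--Planck model, without bounded confidence and with knowledge at equilibrium, when the rate $\eps$ of the knowledge dynamics tends to zero. An expert remains an expert only for a time of order $1/\eps$, so one might expect the leaders to need about that long. They need a stretched exponential time $T_\eps$, given in \eqref{T}. The reason is that agents whose knowledge rises adopt the opinion of the elite before they join it. The elite therefore keeps its opinion long after its members have been replaced.

We prove that, if the elite starts away from the target, no strategy beats the time scale $T_\eps$ (Theorem \ref{th:lower}). For concentrated, noiseless groups with equal costs and interaction frequencies, not all purely populist, the best reply attains this scale. Under a smallness condition, the game then reduces to a scalar differential equation, along which opinions are stratified by knowledge (Theorem \ref{th:game}).

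The main step is the sharp asymptotics of the influence weights, in the sense of DeGroot \cite{DG}, which form the invariant law of a diffusion with jumps. Small diffusions with jumps have been studied on bounded domains, with a jump law that does not depend on the starting point \cite{BA,Pi}. Here that dependence creates a turning point, which determines $T_\eps$. We construct an approximate solution by classical WKB matching \cite{O} and justify it by a maximum principle.

Section \ref{s:model} recalls the model and derives the equation for the mean opinion at each level of knowledge. Section \ref{s:infl} is devoted to the influence weights. The results on the game are proved in Section \ref{s:game}, and explicit cases are worked out in Section \ref{s:ex}.

\section{A kinetic game with slowly evolving knowledge}\label{s:model}
\subsection{Fokker--Planck modelling}
Let $f(x,w,t)$ be the density of followers with knowledge $x>0$ and opinion $w\in I=[-1,1]$. The $M$ groups of leaders are described by probability measures $g^j(t)$ on $I$, with means $m_L^j(t)$. The model of \cite[Section 5]{APZ}, with the kernels of Test III of that paper, is
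\be\label{FP}
\partial_tf+\partial_x(\mathcal Cf)+\partial_w\Big(\Big(\mathcal P+\sum_{j=1}^Mc^j_{FL}\mathcal R^j\Big)f\Big)
=\frac{\sigma_\kappa^2}{2}\partial_x^2(x^2f)+\frac{\sigma_w^2}{2}\partial_w^2\big((1-w^2)^2f\big),
\ee
with no--flux conditions. Here $c^j_{FL}>0$ and
\[
\begin{split}
\mathcal C&=-\lambda x+\lambda_C\iint x_*f\,dx_*dw_*+\lambda_Bm_B,\qquad
\mathcal P=\iint K(x,x_*)(w_*-w)f\,dx_*dw_*,\\
\mathcal R^j&=\int_IK\big(x,\Psi(|v-m_L^j(0)|)\big)(v-w)\,g^j(dv,t),\qquad
K(x,y)=\frac1{1+e^{a(x-y)}},\quad a>0.
\end{split}
\]
The credibility $\Psi:[0,2]\to[0,\infty)$ may be any Lipschitz function. This includes the choice made in \cite{APZ}.

We take $\lambda>\lambda_C\ge0$ and $\lambda_Bm_B>0$, and put
\[
\eps=\frac{\sigma_\kappa^2}2,\qquad \alpha=1+\frac\lambda\eps,\qquad b=(\alpha-1)\frac{\lambda_Bm_B}{\lambda-\lambda_C}.
\]
The knowledge marginal evolves autonomously, and its equilibrium is \cite{PVZ}
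\[
\rho(x)=\alpha A\,x^{-1-\alpha}e^{-b/x},\qquad A=\frac{b^\alpha}{\Gamma(\alpha+1)}.
\]
\emph{We assume throughout that the knowledge marginal is $\rho$.} We let $\lambda,\lambda_C,\lambda_B,\sigma_\kappa^2$ tend to zero proportionally. Thus $\eps\to0$, while $\alpha>1$, $b>0$ and all other data are fixed. Constants $c,C>0$ depend only on these data. The time scale of the paper is
\be\label{T}
T_\eps=\frac{\alpha^2\Gamma(\gamma)}{\pi\sqrt\gamma}\Big(\frac{\pi^2}{8}\Big)^{\gamma}\,\eps\,n^{2-2\gamma}\exp\Big(\frac{a\ell}{\gamma}-\frac{\gamma ab}{\alpha+1}\Big),
\ee
where
\[
\gamma=\frac{\alpha}{\alpha+2},\qquad \ell=\Big(\frac{A}{a^2\eps}\Big)^{1/(\alpha+2)},\qquad n=\Big(\frac{a\ell}{2(\alpha+2)}\Big)^{1/2}.
\]

\subsection{Evolution of the local mean opinion}
Let $m(x,t)=\rho(x)^{-1}\int_Iwf\,dw$ and $m_F(t)=\int m\rho\,dx$. The first moment of \eqref{FP} is
\be\label{m}
\partial_tm=\cG m+r(x,t)\big(v(x,t)-m\big),\qquad \cG=\eps\cL+J,
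\ee
where
\[
\begin{split}
\cL m&=\rho^{-1}(x^2\rho m')'=x^2m''+\big(b-(\alpha-1)x\big)m',\\
Jm(x)&=\int_0^\infty K(x,y)\big(m(y)-m(x)\big)\rho(y)\,dy,
\end{split}
\]
and $r,v$ are defined by $\sum_jc^j_{FL}\mathcal R^j=r\,(v-w)$. We call \emph{strategy} any measurable choice of the curves $g^j(t)$, possibly depending on $\eps$. For every strategy,
\be\label{r}
0<r(x,t)\le Ce^{-ax},\qquad |v(x,t)|\le1 .
\ee
\emph{We assume that the initial profile $m_0$, with values in $I$, has a limit $E_0$ as $x\to\infty$.} The distance from a target $\bar v\in I$ is measured by
\[
\Delta_\eps(t)=\int_0^\infty|m(x,t)-\bar v|\,\rho(x)\,dx .
\]

The diffusion generated by $\eps\cL$ reaches neither $0$ nor $\infty$. Adding jumps from $x$ to $y$ at rate $K(x,y)\rho(y)\,dy$ gives a Markov process $X_t$ with generator $\cG$ and semigroup $P_t$. We consider the bounded mild solution of \eqref{m}. For $0\le s\le t$ it satisfies the Duhamel and Feynman--Kac formulas
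\begin{align}
m(t)&=P_sm(t-s)+\int_0^sP_{s'}\big[r(v-m)(t-s')\big]\,ds',\label{Du}\\
m(x,t)&=\EE_x\Big[\mathcal A_s\,m(X_s,t-s)-\int_0^sv(X_{s'},t-s')\,d\mathcal A_{s'}\Big],\label{FK}
\end{align}
where $\mathcal A_s=\exp(-\int_0^sr(X_{s'},t-s')\,ds')$. In particular $|m|\le1$.

Let $k(x)=\int K(x,y)\rho(y)\,dy$ be the jump rate, and $\bar\rho(x)=\int_x^\infty\rho$. Both are comparable to $(1+x)^{-\alpha}$. The function $K(x,x+y)-\mathbf 1_{y>0}$ is odd in $y$ and bounded by $e^{-a|y|}$. Hence, for large $x$,
\be\label{k}
k(x)=\bar\rho(x)\big(1+O(x^{-2})\big)=Ax^{-\alpha}\Big(1-\frac{\alpha b}{(\alpha+1)x}+O(x^{-2})\Big).
\ee

\subsection{Best--reply strategies}
In the game of \cite{APZ}, group $j$ has a target $\bar v^j\in I$, a radical weight $\psi^j\in[0,1]$ and a populist weight $\mu^j=1-\psi^j$. When we speak of the \emph{best--reply game} we assume that each group is concentrated at one opinion $v^j(t)$ and has no noise, that the control costs $\nu$ and the frequencies $c_{FL}$ are the same for all groups, and that some $\psi^j$ is positive. The leaders' equations of \cite[Section 4]{APZ} then read
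\[
\dot v^j=\frac2\nu\sum_{i=1}^M\big(\psi^i\bar v^i+\mu^im_F-v^i\big).
\]
All groups have the same displacement, and hence the same credibility. The followers see only $z=M^{-1}\sum_jv^j$, and we obtain the closed system
\be\label{game}
\partial_tm=\cG m+r_z(x)(z-m),\qquad \dot z=\frac{2M}\nu\big(\psi\bar v+\mu m_F-z\big),
\ee
where
\[
r_z(x)=Mc_{FL}K\big(x,\Psi(|z-z(0)|)\big),\qquad \psi=1-\mu=\frac1M\sum_j\psi^j,\qquad \bar v=\frac{\sum_j\psi^j\bar v^j}{\sum_j\psi^j}.
\]
For $z(0)\in I$, Picard iteration gives a unique global solution of \eqref{game}, with $m$ and $z$ in $I$.

\section{The distribution of influence}\label{s:infl}
Without leaders, $m$ converges to an average of $m_0$ with some weight $p(x)\rho(x)$. We first construct $p$. We then compute it where its mass lies, and at the ordinary levels of knowledge, where the leaders act.

\subsection{Relaxation among followers}
\begin{proposition}\label{p:lyap}
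There are smooth functions $V\asymp(1+x)^{-1}$ and $W\asymp1+\eps^{1/\alpha}x$ such that, for $0\le\eps\le1$,
\be\label{VW}
\cG V\le-cV^{1+\alpha}+C\eps^{1+1/\alpha},\qquad \cG W\le\eps(C-cW).
\ee
Consequently,
\be\label{green}
P_tV+c\int_0^tP_sV^{1+\alpha}\,ds\le V+C\eps^{1+1/\alpha}t .
\ee
\end{proposition}
\begin{proof}
Let $\phi_0$ be smooth and nonincreasing, with $\phi_0=1$ on $(0,1]$ and $\phi_0(s)=1/s$ for $s\ge2$. Put $V(x)=\phi_0(x/B)$ with $B\ge1$. If $y\ge4\max(x,B)$, then $K(x,y)\ge1/2$ and $V(y)\le V(x)/2$. So the upward jumps contribute at most $-\frac14V(x)\bar\rho(4\max(x,B))$ to $JV(x)$. The downward jumps contribute nothing if $x\le B$. If $x>B$, splitting the integral at $x/2$ bounds their contribution by $CV(x)x^{-\alpha-1}$, with $C$ independent of $B$. Fixing $B$ large gives $JV\le-cV^{1+\alpha}$. Since $|\cL V|\le CV$, Young's inequality gives the first bound, and Dynkin's formula gives \eqref{green}.

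Put $W(x)=1/\phi_0(\eps^{1/\alpha}x)$. Then $\cL W\le C-(\alpha-1)W$. Moreover $JW\le\int_{\eps^{-1/\alpha}}^\infty W\rho\le C\eps$, because $\alpha>1$.
\end{proof}

The next statement is a form of Harris' theorem, in the spirit of \cite{HM}, with constants uniform in $\eps$. We write $\av\varphi=\int\varphi\,p\rho\,dx$.

\begin{proposition}\label{p:mix}
For $0<\eps\le1$ the process has a unique invariant law $p\rho\,dx$, and
\be\label{mix}
|P_t\varphi(x)-\av\varphi|\le C\|\varphi\|_\infty W(x)e^{-c\eps t},\qquad \av{V^{1+\alpha}}\le C\eps^{1+1/\alpha}.
\ee
The function $p$ is smooth, is bounded near $0$, and solves
\be\label{adj}
\cG^*p:=\eps\cL p-kp+\int_0^\infty K(y,x)p(y)\rho(y)\,dy=0 .
\ee
Moreover $x^2\rho p'\to0$ at $0$ and at $\infty$.
\end{proposition}
\begin{proof}
Drive two copies by the same Brownian motion and the same Poisson clock of rate one. At each ring, draw $y\sim\rho$ and $U$ uniform on $[0,1]$; a copy at $x$ jumps to $y$ if $U\le K(x,y)$. Copies at $x\ne x'$ merge at rate $k(\max(x,x'))$. Let $H=\mathbf 1_{x\ne x'}(C_0+W(x)+W(x'))$. Off the diagonal, the joint generator applied to $H$ is at most
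\[
\eps\big(2C-cW(x)-cW(x')\big)-C_0\,k(\max(x,x')).
\]
Where $W(x)+W(x')\le4C/c$ we have $k(\max(x,x'))\ge c'\eps$. So for large $C_0$ the expression is at most $-c''\eps H$ everywhere, and
\[
|P_t\varphi(x)-P_t\varphi(x')|\le2\|\varphi\|_\infty H(x,x')e^{-c''\eps t}.
\]
Since $P_sW\le W+C$, the laws $P_t(x,\cdot)$ are Cauchy in total variation. This gives the invariant law and the first bound in \eqref{mix}. The second follows by integrating \eqref{green}.

Let $S(x)\in[0,1]$ be the integral of $K(\cdot,x)$ against the invariant law. It is a smooth function. The law solves, in distributions, a nondegenerate ordinary differential equation with smooth coefficients and source $S\rho$. It therefore has a smooth density $p\rho$, with
\[
(\eps x^2\rho p')'=(kp-S)\rho .
\]
This is \eqref{adj}. The right side has integral zero, so $x^2\rho p'$ has the same limit at $0$ and $\infty$. A nonzero limit would give $|p|\rho\asymp1/x$ at infinity, which is impossible. Finally, for $x\le1$ we get $-\eps x^2\rho p'\le\int_0^x\rho\le Cx^2\rho$. Thus $p'\ge-C/\eps$, and $p$ is bounded near $0$.
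\end{proof}

\subsection{The elite}
Influence concentrates on a fraction of order $\eps$ of the population. We use the rescaled rank $s=\bar\rho(x)/\eps$. In this variable the invariant law has density $Q_\eps(s)=\eps p(x)$, extended by zero for $s\ge1/\eps$. We denote the modified Bessel functions by $\mathrm K_j$ and $\mathrm I_j$.

\begin{theorem}\label{th:bessel}
As $\eps\to0$,
\[
Q_\eps(s)\longrightarrow\frac2{\alpha^2}\,\mathrm K_0\Big(\frac{2\sqrt s}{\alpha}\Big)
\]
locally uniformly on $(0,\infty)$ and in $L^1(0,\infty)$.
\end{theorem}
\begin{proof}
Integrating \eqref{adj} from $x$ to $\infty$ gives
\be\label{Q}
\Big(\frac{x\rho}{\bar\rho}\Big)^2s^2Q_\eps'(s)=\int_0^s\Big(\frac k{\bar\rho}\,s'Q_\eps-S\Big)ds' .
\ee
For bounded $s$ we have $x\rho/\bar\rho\to\alpha$ and $k/\bar\rho\to1$ uniformly, so $sQ_\eps'$ is bounded there. By \eqref{mix}, $\int s^{1+1/\alpha}Q_\eps\,ds\le C$. Hence, along subsequences, $Q_\eps$ converges locally uniformly and in $L^1$ to a probability density $Q$.

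The distance in $x$ between two distinct values of $s$ tends to infinity. Therefore $S\to\Pi(s):=\int_s^\infty Q$. In the limit \eqref{Q} becomes $\alpha^2s^2Q'=-s\Pi$, that is, $\alpha^2s\Pi''=\Pi$. With $y=2\sqrt s/\alpha$, the solutions are spanned by $y\mathrm K_1(y)$ and $y\mathrm I_1(y)$. Since $\Pi$ is bounded and $\Pi(0)=1$, we get $\Pi=y\mathrm K_1(y)$. Then $Q=-\Pi'$ is the stated density.
\end{proof}

\subsection{The influence of ordinary followers}
The kernel satisfies $e^{ax}K(x,y)=e^{ay}K(y,x)$; it is Barker's acceptance rule \cite{B} for the weight $e^{ax}$. So $e^{ax}$ solves \eqref{adj} when $\eps=0$. It cannot be normalized, because $\rho$ has a Pareto tail. For small $\eps$, the normalizing constant is $T_\eps$.

\begin{theorem}\label{th:sharp}
As $\eps\to0$,
\[
\int_0^\infty\big|T_\eps\,e^{-ax}p(x)-1\big|\,\rho(x)\,dx\longrightarrow0 .
\]
\end{theorem}

The following picture guides the proof. At level $x$, jumps allow $\log p$ to have slope at most $a$, and diffusion allows slope at most $(k/\eps x^2)^{1/2}$. The two slopes cross near $x=\ell$, and the integral of their minimum is about $a\ell/\gamma$.

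\begin{proof}
We fix a large number $R$ and then take $\eps$ small. Except in Step 2, constants do not depend on $R$ unless this is indicated.

\medskip\noindent\emph{Step 1. An approximate solution.} Put
\[
u=\Big(\frac\ell x\Big)^{(\alpha+2)/2},\qquad\theta=au,\qquad\Phi=\frac{2x\theta}\alpha,\qquad\xi=u^{-2},\qquad\zeta=n(\xi-1).
\]
Then $\eps x^2\theta^2=Ax^{-\alpha}$, $\Phi'=-\theta$ and $\zeta'=\frac a{2n}(x/\ell)^{\alpha+1}$. Define $x_j$ by $\zeta(x_j)=j$ and $L$ by $\Phi(L)=R$. For fixed $R$, $L$ is of order $\eps^{-1/\alpha}\gg\ell$. Also let $k_*=A\ell^{-\alpha}=\eps a^2\ell^2$, and recall that $n^2\asymp\ell$.

The function
\[
Y(\zeta)=\int_0^\infty t^{\gamma-1}e^{-(t+\zeta)^2/2}\,dt\quad\text{solves}\quad Y''+\zeta Y'+(1-\gamma)Y=0,
\]
as an integration by parts shows. Laplace's method gives the expansions, which may be differentiated,
\[
Y\sim\sqrt{2\pi}\,|\zeta|^{\gamma-1}\quad(\zeta\to-\infty),\qquad
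Y=\Gamma(\gamma)\zeta^{-\gamma}e^{-\zeta^2/2}\big(1+O(\zeta^{-2})\big)\quad(\zeta\to+\infty).
\]
In particular $|Y^{(j)}|\le C(1+|\zeta|)^{\gamma-1-j}$ for $j\le2$. With $D=n^{1-\gamma}/(\sqrt{2\pi}\,T_\eps)$, set $p_{\rm in}=De^{ax}Y(\zeta)$ and, for $x>\ell$,
\[
\begin{split}
p_{\rm mid}&=De^{ax}\,\Gamma(\gamma)\zeta^{-\gamma}e^{-\zeta^2/2},\\
p_{\rm out}&=\frac{\sqrt{2\pi}}{\alpha^2\eps}\Big(\frac{\tan(\pi u/2)}{\pi u/2}\Big)^{\gamma}\Phi^{-1/2}\exp\Big(\frac{\gamma ab}{\alpha+1}u-\Phi\Big).
\end{split}
\]
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
\[
\tp=p_{\rm in}\Big(\frac{p_{\rm out}}{p_{\rm mid}}\Big)^{\chi(\zeta)},\qquad q=\frac{e^{-ax}\tp}{D},\qquad\vartheta=\frac{\tp'}{\tp},\qquad\res=\frac{\cG^*\tp}{\tp}.
\]

For $\zeta$ in compact subsets of $(0,\infty)$, Taylor's formula gives, with derivatives in $\zeta$,
\[
2n(1-u)\to\zeta,\qquad\frac{\Phi}{n^2}\to\frac4\gamma,\qquad\Phi+ax-\frac{a\ell}\gamma\to\frac{\zeta^2}2 .
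\]
Inserting \eqref{T}, we find $p_{\rm out}/p_{\rm mid}\to1$. This is what fixes the value of $T_\eps$. It follows that
\be\label{match}
q/Y\to1\quad\text{in $C^2$ with respect to $\zeta$, on every set }\{\zeta\le j\}.
\ee
In particular $\vartheta=a+O(1/n)$ on $(0,x_2]$.

For $x>\ell$ put
\[
\sd=x(1-u)\asymp x-\ell,\qquad\delta=\frac1{\sd\,u(1-u)} .
\]
On $[x_1,2\ell]$ we have $\sd\asymp n\zeta$ and $\delta\asymp\zeta^{-2}$. On $[2\ell,\infty)$ we have $\sd\asymp x$ and $\delta\asymp1/\Phi$. Hence
\be\label{small}
\delta\le\frac CR\ \text{ on }[x_R,L],\qquad\frac1{\theta\sd}\le\frac CR\ \text{ on }[x_1,L],\qquad\int_{x_1}^L\frac{\sqrt\delta}{\sd}\,dx\le C .
\ee
For $x\ge x_2$ we have $\vartheta=\theta+\theta_1+\theta_2$, where
\[
\theta_1=\frac\alpha{2x}\Big(\frac32-\frac{\pi u}{\sin\pi u}-\frac{b\theta}{\alpha+1}\Big),\qquad
\theta_2=\zeta'\Big(\frac{Y'}Y+\zeta+\frac\gamma\zeta\Big).
\]
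Since $\zeta'/\zeta\asymp1/\sd$ and $\zeta^{-2}\le C\delta$,
\be\label{th12}
|\theta_1|+|\theta_2|\le\frac C\sd,\qquad|\theta_2|\le\frac{C\delta}\sd,\qquad|\theta_1'|+|\theta_2'|\le\frac C{\sd^2}.
\ee

We record two consequences. First, $q'/q=-a(1-u)+O(1/\sd)\le-c/n$ as soon as $\zeta$ exceeds a constant. Thus
\be\label{qb}
q(x)\le Ce^{-c(x-\ell)_+/n}\qquad(x>0).
\ee
Second, let $\theta_*=\min(a,\theta)$. Then $\vartheta\ge\frac34\theta_*$ on $(0,L]$, and $\rho'/\rho\ge-(\alpha+1)/x\ge-\frac14\theta_*$ on $[4(\alpha+1)/a,L]$. As $\rho$ is bounded,
\be\label{left}
(\tp\rho)(y)\le C(\tp\rho)(x)\exp\Big(-\frac12\int_y^x\theta_*\Big)\qquad(y<x,\ \ell\le x\le L).
\ee

\medskip\noindent\emph{Step 2. The residual up to the turning point.} We claim that
\be\label{res1}
q\,\res=o(k_*/n)\quad\text{uniformly on }(0,x_R].
\ee
By the symmetry of $e^{ax}K(x,y)$, we have $q\res=\eps e^{-ax}\cL(e^{ax}q)+Jq$. On $(0,x_{R+1}]$, \eqref{match} gives $|q'|\le Cn^{-1}(x/\ell)^{\alpha+1}$ and $|q''|\le Cn^{-2}$. The first term is therefore $\eps x^2(a^2q+2aq')+O(k_*n^{-2})$.

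Replacing $K(x,y)$ by $\mathbf 1_{y>x}$ in $Jq$ costs at most
\[
\int e^{-a|y-x|}|q(y)-q(x)|\rho(y)\,dy\le Cn^{-1}\ell^{-\alpha-1}+Ce^{-cn}=O(k_*n^{-3}).
\]
Here we used the bound on $q'$ and $\rho(y)\le C(1+y)^{-\alpha-1}$ for $y\le x_{R+1}$, and \eqref{qb} beyond. So
\[
q\res=(\eps a^2x^2-\bar\rho)\,q+2a\eps x^2q'+\int_x^\infty q\rho\,dy+o(k_*/n).
\]
On the right we may replace $q$ by $Y(\zeta)$. For the first two terms this follows from \eqref{match}, because $q=Y$ for $\zeta\le1$ and $\eps a^2x^2-\bar\rho=O(k_*/n)$ for $1\le\zeta\le R$. For the integral, use $\rho\le Ck_*/\ell$ on $[\ell,\infty)$, substitute $y=\ell+nt$, and apply dominated convergence with \eqref{qb}.

Next we integrate by parts, and use
\[
\eps a^2x^2=k_*\xi^{1-\gamma},\qquad
\bar\rho=k_*\xi^{-\gamma}+O\big(k_*\ell^{-1}\xi^{-\frac{\alpha+1}{\alpha+2}}\big),\qquad
2a\eps x^2\zeta'=\frac{k_*}n\big(1+O(|\zeta|/n)\big).
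\]
Both $\zeta Y'$ and $\int_{-n}^\infty\xi^{-\frac{\alpha+1}{\alpha+2}}|Y'|\,d\zeta$ are bounded. Hence $q\res=k_*F(\zeta)+o(k_*/n)$, where, with $\xi=1+\zeta/n$,
\[
F(\zeta)=\xi^{1-\gamma}Y+\frac{Y'}n+\int_\zeta^\infty\xi^{-\gamma}Y' .
\]
The equation for $Y$ gives $F'=n^{-1}(1-\xi^{-\gamma})Y''$. The bound on $Y''$ gives $\int_{-n}^\infty|F'|=O(n^{-2})$, on treating $\zeta<-n/2$ and $\zeta\ge-n/2$ separately. Since $F(\infty)=0$, \eqref{res1} follows.

\medskip\noindent\emph{Step 3. The residual beyond the turning point.} We claim that
\be\label{res2}
|\res|\le C\eps x^2\theta\,\delta/\sd\quad\text{on }[x_R,L].
\ee
Fix such an $x$, put $\sigma=au(1-u)$, and compare
\[
i(y)=\frac1{1+e^{ay}}\,\frac{(\tp\rho)(x+y)}{(\tp\rho)(x)}\qquad\text{with}\qquad i_0(y)=\frac{e^{\theta y}}{1+e^{ay}},
\]
where $i(y)=0$ for $y\le-x$. Both are at most $Ce^{-\sigma|y|/2}$. For $i$ and $y<0$ this is \eqref{left}. For $y>0$ it holds because, to the right of $x$, we have $(\log\tp\rho)'\le\theta(x)+C/\sd(x)\le\theta(x)+\sigma/2$.

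For $|y|\le c\,\sd$, \eqref{th12} gives $|\log(i/i_0)|\le C(uy^2/x+|y|/\sd)$. Thus
\[
|i-i_0|\le C\big(uy^2/x+|y|/\sd\big)e^{-\sigma|y|/2}.
\]
For $|y|>c\,\sd$ this inequality follows from the previous bounds. Its right side has integral at most $C\delta/\sigma$, while $\int i_0=\pi/(a\sin\pi u)\asymp1/\sigma$. Hence $\int i=(1+O(\delta))\int i_0$.

We now use \eqref{k}, $\rho=\alpha\eps x\theta^2(1+O(1/x))$ and $1/x\le\delta$ to obtain
\[
\frac{\res}{\eps x^2}=\vartheta^2+\vartheta'+\frac{1-\alpha}x\,\vartheta-\theta^2+\frac{\alpha b\,\theta^2}{(\alpha+1)x}
+\frac{\alpha\theta}x\,\frac{\pi u}{\sin\pi u}\big(1+O(\delta)\big)+O(x^{-2}).
\]
Since $\theta'=-(\alpha+2)\theta/(2x)$, the definition of $\theta_1$ says that
\[
2\theta\theta_1+\theta'+\frac{1-\alpha}x\,\theta+\frac{\alpha b\,\theta^2}{(\alpha+1)x}+\frac{\alpha\theta}x\,\frac{\pi u}{\sin\pi u}=0 .
\]
By \eqref{th12}, the remaining terms are $O(\theta\delta/\sd+\sd^{-2})$. As $\theta\delta\ge a/\sd$, this proves \eqref{res2}.

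\medskip\noindent\emph{Step 4. A barrier.} We have $\cG^*(\tp\varphi)=\tp\,(\cT\varphi+\res\varphi)$, where
\[
\cT\varphi=\eps\cL\varphi+2\eps x^2\vartheta\varphi'+\int_0^\infty K(y,x)\frac{\tp(y)}{\tp(x)}\big(\varphi(y)-\varphi(x)\big)\rho(y)\,dy .
\]
Let
\[
\Omega(x)=\int_0^{\min(x,L)}\chi(\zeta)\,\frac{\sqrt\delta}{\sd}.
\]
This function is nondecreasing, vanishes on $(0,x_1]$, and is at most $C$ by \eqref{small}.

Let $x\in[x_1,L)$. There $\Omega''\ge-C\Omega'/\sd$. By \eqref{small}, the local part of $\cT\Omega$ is at least $(\frac32-\frac CR)\eps x^2\theta\Omega'$. For the same reason,
\[
\Omega(x)-\Omega(y)\le(x-y)\,\Omega'(x)\exp\Big(\frac14\int_y^x\theta_*\Big)\qquad(y<x).
\]
By \eqref{left}, the integral over $y<x$ in $\cT\Omega$ is thus at least $-C\rho\,\Omega'/\theta^2\ge-\frac CR\eps x^2\theta\Omega'$. Consequently, on all of $(0,L)$,
\[
\cT\Omega(x)\ge\eps x^2\theta\,\Omega'(x)+\frac1{q(x)}\int_x^\infty K(x,y)q(y)\big(\Omega(y)-\Omega(x)\big)\rho(y)\,dy .
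\]
For $x\le x_2$, the range $y\in[x_3,x_4]$ gives $q\,\cT\Omega\ge ck_*/n$. For $x\ge x_2$, the first term equals $\eps x^2\theta\sqrt\delta/\sd$; on $[x_2,x_R]$ this gives $q\,\cT\Omega\ge c_Rk_*/n$. Together with \eqref{small}, \eqref{res1} and \eqref{res2}, we obtain
\be\label{bar}
|\res|\le CR^{-1/2}\,\cT\Omega,\qquad\cT\Omega\ge\eps^C\qquad\text{on }(0,L).
\ee

\medskip\noindent\emph{Step 5. Comparison.} Let $\varphi=(p/\tp-1)\mathbf 1_{(0,2L]}$, which is bounded by Proposition \ref{p:mix}. On $[L,2L]$ we have $u\to0$, $\zeta\to\infty$ and $2\sqrt s/\alpha=\Phi+o(1)$. There Theorem \ref{th:bessel} gives
\[
\varphi=\sqrt{2\Phi/\pi}\;e^\Phi\,\mathrm K_0(\Phi)-1+o(1)=O(1/R).
\]
We have $\cT(p/\tp)=-\res\,p/\tp$. On $(0,L)$ the truncation at $2L$ changes the left side by at most $CT_\eps e^{-aL}$, because $\tp\ge\tp(0+)\sim1/T_\eps$ there and $\int_{2L}^\infty(p+\tp)\rho\le C$. This error is smaller than any power of $\eps$. By \eqref{bar},
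\[
|\cT\varphi|\le\beta\,\cT\Omega\ \text{ on }(0,L),\qquad\beta=CR^{-1/2}(1+\|\varphi\|_\infty).
\]
The function $\cT(1/x)$ is bounded above on $(0,L)$, since $\cL(1/x)=(\alpha+1)/x-b/x^2$. So for small $\iota>0$ the functions $G=\pm\varphi+2\beta\Omega-\iota/x$ satisfy $\cT G>0$ on $(0,L)$. They cannot have a global maximum in $(0,L)$, and they tend to $-\infty$ at $0$. Hence $\sup G=\sup_{[L,\infty)}G$. Letting $\iota\to0$ gives $\|\varphi\|_\infty\le C/R+C\beta$. For large $R$ this yields
\[
\sup_{(0,L]}|p/\tp-1|\le CR^{-1/2}.
\]

Finally, $T_\eps e^{-ax}\tp=n^{1-\gamma}q/\sqrt{2\pi}$. This tends to $1$ pointwise and is bounded on $(0,\ell/2]$. On $[\ell/2,\infty)$, a set of $\rho$--mass $O(\ell^{-\alpha})$, it is $O(n)$. It therefore tends to $1$ in $L^1(\rho)$. Also $T_\eps\int_L^\infty e^{-ax}p\rho\le T_\eps e^{-aL}\to0$. The upper limit of the integral in the theorem is thus at most $CR^{-1/2}$, and $R$ is arbitrary.
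\end{proof}

\section{The game on the metastable time scale}\label{s:game}
\subsection{A bound for all strategies}
The slow variable is the opinion of the elite, $E_\eps(t)=\av{m(\cdot,t)}$. Put $t_\eps=\eps^{-1}\log(1/\eps)$.

\begin{proposition}\label{p:slow}
We have $E_\eps(0)\to E_0$. For small $\eps$ and every strategy,
\begin{gather}
E_\eps'=\av{r(v-m)},\qquad|E_\eps'|\le C/T_\eps\qquad\text{for a.e. }t,\label{E}\\
|m(x,t)-E_\eps(t)|\le CV(x)+C\eps^cW(x)\qquad\text{for }t\ge t_\eps.\label{top}
\end{gather}
\end{proposition}
\begin{proof}
By \eqref{mix} the mass of $p\rho$ escapes to infinity, which gives the first claim. Integrating \eqref{Du} against the invariant law gives the identity in \eqref{E}. The bound follows from \eqref{r} and Theorem \ref{th:sharp}.

Now use \eqref{Du} with $s=t_\eps$. By \eqref{mix}, the first term is within $C\eps^cW$ of $E_\eps(t-t_\eps)=E_\eps(t)+O(t_\eps/T_\eps)$. Since $r\le CV^{1+\alpha}$, \eqref{green} bounds the second term by $CV+C\eps^{1/\alpha}\log(1/\eps)$.
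\end{proof}

\begin{theorem}\label{th:lower}
Let $\bar v\ne E_0$. There are $\tau_0,\Delta_0,\eps_0>0$ such that, for $\eps<\eps_0$ and every strategy,
\[
\Delta_\eps(t)\ge\Delta_0\qquad\text{for }0\le t\le\tau_0T_\eps .
\]
\end{theorem}
\begin{proof}
Let $\beta=|\bar v-E_0|/4$, so that $|m_0-E_0|\le\beta+C_\beta V$. For $t\le t_\eps$, \eqref{Du} and \eqref{green} give
\[
|m(x,t)-E_0|\le\beta+C_\beta'V(x)+o(1).
\]
If $\tau_0$ is small, Proposition \ref{p:slow} gives the same bound for $t_\eps\le t\le\tau_0T_\eps$, locally uniformly in $x$. Choose an interval $[y,y+1]$ on which $C_\beta'V\le\beta$. On this interval $|m-\bar v|\ge\beta$ for small $\eps$.
\end{proof}

\subsection{Asymptotic states of the best--reply game}
Let $\EE^0$ and $P^0_t$ refer to the pure jump process, with $\eps=0$. For $z\in I$ define
\[
h_z(x)=\EE^0_x\exp\Big(-\int_0^\infty r_z(X_t)\,dt\Big),\qquad
\eta_z=\int h_z\rho\,dx,\qquad\kappa_z=\int e^{ax}r_zh_z\rho\,dx .
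\]
By \eqref{green} and Jensen's inequality, $e^{-CV}\le h_z<1$. Conditioning on the first jump, we find
\[
Jh_z=r_zh_z,\qquad h_z(\infty)=1 .
\]
The numbers $\eta_z\in(0,1)$ and $\kappa_z\in(0,\infty)$ do not depend on $\eps$, and are continuous in $z$ by dominated convergence. The sensitivity of the credibility is measured by
\[
\Lambda=\sup_{x,\ z\ne z'}\frac{|r_z(x)-r_{z'}(x)|}{|z-z'|\,r_z(x)} .
\]
It is finite because $|\partial_y\log K(x,y)|\le a$, and it vanishes if $\Psi$ is constant.

\begin{theorem}\label{th:game}
Consider the best--reply game \eqref{game}.
\begin{enumerate}
\item Assume that $\mu\Lambda|E_0-\bar v|<\psi$. For $E\in I$ with $\mu\Lambda|E-\bar v|<\psi$, the equation
\be\label{Z}
\psi(\bar v-z)+\mu\eta_z(E-z)=0
\ee
has a unique solution $z=Z(E)$ in $I$. Let $E(\tau)$ solve
\be\label{ode}
\frac{dE}{d\tau}=\frac{\psi\,\kappa_{Z(E)}}{\psi+\mu\,\eta_{Z(E)}}\,(\bar v-E),\qquad E(0)=E_0,
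\ee
and write $Z=Z(E(\tau))$. Then, for every $\tau>0$, as $\eps\to0$,
\[
z(\tau T_\eps)\to Z,\qquad m(\cdot,\tau T_\eps)\to h_Z\,E(\tau)+(1-h_Z)\,Z\quad\text{in }L^1(\rho).
\]
\item Without any smallness assumption,
\[
\lim_{\tau\to\infty}\ \limsup_{\eps\to0}\ \sup_{t\ge\tau T_\eps}\Delta_\eps(t)=0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1. Frozen knowledge.} Let $\mu\Lambda|E-\bar v|<\psi$. By continuity \eqref{Z} has a root $z_*$, and every root lies between $E$ and $\bar v$. With $m_*=z_*+(E-z_*)h_{z_*}$, the pair $(m_*,z_*)$ is a stationary solution of \eqref{game} for $\eps=0$, and $|m_*-E|\le CV$. We show that it is the only solution $(m,z)$ for $\eps=0$ that is defined for all $t\in\mathbb R$, takes values in $I$, and satisfies $|m-E|\le CV$.

The difference $y=m-m_*$ solves
\[
\partial_ty=Jy+r_z(G-y),\qquad G=z-z_*+\Big(1-\frac{r_{z_*}}{r_z}\Big)(z_*-m_*).
\]
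By \eqref{FK}, $|y(x,t)|\le CP^0_sV(x)+\|G\|_\infty$ for all $s>0$. By \eqref{green} and Jensen's inequality, $\liminf_{s\to\infty}P_s^0V(x)=0$. Hence
\[
\|y\|_\infty\le\|G\|_\infty\le(1+\Lambda|E-\bar v|)\,\|z-z_*\|_\infty .
\]
Integrating the equation for $z$ from $-\infty$ gives $\|z-z_*\|_\infty\le\mu\|y\|_\infty$. Since $\mu(1+\Lambda|E-\bar v|)<1$, both norms vanish. In particular the root $Z(E)$ is unique, and therefore continuous in $E$.

\medskip\noindent\emph{Step 2. The slow equation.} By \eqref{E}, along a subsequence $E_\eps(\tau T_\eps)$ converges locally uniformly to a Lipschitz function $E(\tau)$ with $E(0)=E_0$. Fix $\tau>0$ with $\mu\Lambda|E(\tau)-\bar v|<\psi$, and consider the solution at the times $\tau T_\eps+t$.

The function $z$ and the integrals $\int m\varphi\rho$, for $\varphi\in C_c^\infty(0,\infty)$, are Lipschitz in $t$ uniformly in $\eps$. Along any further subsequence we can therefore extract a limit, weak-$*$ in $L^\infty$ for $m$, and locally uniform in $t\in\mathbb R$. The limit solves \eqref{game} with $\eps=0$. By \eqref{E} and \eqref{top} it satisfies $|m-E(\tau)|\le CV$. By Step 1 it equals $(m_*,Z)$.

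To obtain strong convergence, write
\[
\partial_tm=\eps\cL m-(k+r_z)m+G_\eps,\qquad G_\eps=\int K(x,y)m(y)\rho(y)\,dy+r_zz .
\]
The functions $G_\eps$ are uniformly bounded and converge locally uniformly to $(k+r_Z)m_*$. Apply the Feynman--Kac formula for $\eps\cL$ over a fixed time $s$. The paths of this diffusion converge to constants, so
\[
\limsup_{\eps\to0}|m(x,\tau T_\eps)-m_*(x)|\le2e^{-k(x)s}.
\]
Letting $s\to\infty$ gives convergence pointwise, and hence in $L^1(\rho)$.

Since $e^{ax}r_z$ is bounded, Theorem \ref{th:sharp} now gives
\[
T_\eps E_\eps'(\tau T_\eps)=\int\big(T_\eps e^{-ax}p\big)\,e^{ax}r_z\,(z-m)\,\rho\,dx\longrightarrow\kappa_Z\,\big(Z-E(\tau)\big).
\]
By \eqref{Z}, the limit is the right side of \eqref{ode}. By dominated convergence, $E$ solves \eqref{ode} as long as the smallness condition holds. Since $|E-\bar v|$ is then nonincreasing, the condition holds for all $\tau$. The coefficient of $\bar v-E$ in \eqref{ode} is continuous and lies between two positive constants, so separation of variables gives uniqueness. The whole family therefore converges, and part 1 is proved.

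\medskip\noindent\emph{Step 3. General parameters.} Let $r_-(x)=Mc_{FL}K(x,\min\Psi)\le r_z(x)$ and
\[
\Sigma(x,t)=\EE_x\exp\Big(-\int_0^tr_-(X_s)\,ds\Big).
\]
This is the solution of \eqref{game} with constant credibility, $\mu=0$, $z\equiv\bar v=0$ and $m_0=1$. By part 1, $\lim_{\eps\to0}\int\Sigma(x,\tau T_\eps)\rho\,dx\le e^{-c\tau}$. For the given game, \eqref{FK} and the equation for $z$ yield
\[
\begin{split}
|m(x,t)-\bar v|&\le2\Sigma(x,s)+\sup_{[t-s,t]}|z-\bar v|,\\
\sup_{t\ge2\tau T_\eps}|z-\bar v|&\le\mu\sup_{t\ge\tau T_\eps}\Delta_\eps(t)+o(1).
\end{split}
\]
Take $s=\tau T_\eps$. The nonincreasing function $\bar\Delta(\tau)=\limsup_{\eps\to0}\sup_{t\ge\tau T_\eps}\Delta_\eps(t)$ then satisfies
\[
\bar\Delta(3\tau)\le2e^{-c\tau}+\mu\bar\Delta(\tau).
\]
Since $\mu<1$, it tends to zero.
\end{proof}

\section{Examples and applications}\label{s:ex}
\subsection{Radical leaders}
If $\mu=0$, the smallness condition holds for every $\Psi$, and $Z=\bar v$. Theorem \ref{th:game} gives
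\[
m(\cdot,\tau T_\eps)\longrightarrow\bar v+(E_0-\bar v)\,e^{-\kappa_{\bar v}\tau}\,h_{\bar v}.
\]
For small $\tau$, followers with very high knowledge remain near $E_0$, while the others sit between $E_0$ and the leaders. The frequency and credibility of the leaders enter only through $h_{\bar v}$ and $\kappa_{\bar v}$. They do not affect $T_\eps$.

\subsection{Populist leaders with constant credibility}
If $\Psi$ is constant, then $\eta$ and $\kappa$ do not depend on $z$, and
\[
m_F(\tau T_\eps)-\bar v\longrightarrow\frac{\eta}{\psi+\mu\eta}\,(E_0-\bar v)\exp\Big(-\frac{\psi\kappa}{\psi+\mu\eta}\,\tau\Big).
\]
As $\mu$ increases from $0$ to $1$, the weight of the elite in the mean opinion increases from $\eta$ to $1$, and the decay rate falls from $\kappa$ to $0$. Populist leaders thus strengthen the elite and prolong its hold.

\begin{rmk}
The resistance is collective. If $J$ is deleted from \eqref{m} and the leaders stay at $\bar v$, then \eqref{FK} gives $\limsup_{\eps\to0}\Delta_\eps(t)\le2\int e^{-tr}\rho\,dx$. Followers who do not exchange opinions are therefore convinced, to any given accuracy, in a time that stays bounded as $\eps\to0$.
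\end{rmk}

\begin{rmk}
In \cite{APZ} the stratification is attributed to the different credibilities of two groups. Here it arises although all groups are equally credible. The simulations of \cite{APZ} start with knowledge out of equilibrium and include noise for the leaders, so Theorem \ref{th:game} does not apply to them directly.
\end{rmk}

\section*{Conclusion}
Under the assumptions of Section \ref{s:model}, slowly evolving knowledge leaves the final outcome of the best--reply game unchanged. When the elite starts away from that outcome, it delays it to the stretched exponential time \eqref{T}, and no other strategy improves the order of this time. The delay is caused by an elite of relative size $\eps$, whose opinion outlives its members. These results concern the local mean opinions of the Fokker--Planck model. Finite populations, bounded confidence and knowledge out of equilibrium are not covered.

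\end{document}
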